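\documentclass[12pt, a4paper]{article}
\usepackage{amsmath, amssymb, amsthm, bm, hyperref}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}
\title{A short proof of consistency and asymptotic normality\\
for the elementary chirp model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Mittal, Grover, Kundu
and Mitra that the least squares and approximate least squares estimators of a
one-component elementary chirp are strongly consistent and asymptotically
normal. Two geometric sums replace the usual estimates for quadratic exponential
sums, and one scalar equation replaces the Hessian. The noise needs only two
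moments. The same lemmas treat several components, provided that no two
frequency rates differ by a rational multiple of $\pi$. Some restriction is
unavoidable there, since distinct rates do not make the model identifiable. We
also show that the sequential estimators, although consistent under this
restriction, need not have the limit law of the least squares estimators.
\end{abstract}

\noindent\textit{\textbf{Index Terms-}} Elementary chirp, least squares,
dechirping, strong consistency, asymptotic normality, identifiability.

\section{Introduction}

The elementary chirp model with $p$ components is
\begin{equation}\label{model}
 y(t)=\sum_{k=1}^{p}A_k^0e^{i\beta_k^0t^2}+\epsilon(t),\qquad t=1,\dots,N.
\end{equation}
The unknowns are the non-zero complex amplitudes $A_k^0$ and the frequency rates
$\beta_k^0\in(0,2\pi)$, and $\epsilon(t)$ is complex noise. The main theorem of
Mittal, Grover, Kundu and Mitra \cite[Theorems 1--4]{mgkm} concerns $p=1$. It
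says that the least squares estimator (LSE) and the approximate least squares
estimator (ALSE) are strongly consistent and have the same explicit normal
limit, with rate $N^{-1/2}$ for the amplitude and $N^{-5/2}$ for the frequency
rate.

The proof in \cite{mgkm} belongs to a line of work on chirps by Nandi and Kundu
\cite{nk,kn}, Lahiri, Kundu and Mitra \cite{lkm}, and Grover, Kundu and Mitra
\cite{gkm18,gkm21}. It verifies a consistency criterion like that of Wu
\cite{wu} on several pieces of the parameter space, and then finds and inverts
the limit of a scaled Hessian. It imports a uniform law for the noise and
number-theoretic limits of trigonometric sums with quadratic phase. The ALSE
gets a second argument, which uses a separate lemma on the rate of convergence
and a conjecture quoted from \cite{gkm21}.

We prove the whole theorem, for every $\beta^0\in(0,2\pi)$, in three steps.
\begin{enumerate}
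\item The noise is almost orthogonal to all chirps at once, so the fitted
signal approaches the true signal in mean square.
\item Multiplying a chirp by a lagged conjugate of itself gives a sinusoid.
Applied to the ratio of the two signals, lag $1$ shows that the error in $\beta$
is $o(N^{-1})$. Lag $\lfloor N/2\rfloor$ then shows that it is $o(N^{-2})$.
\item At that scale, centring the regressor $(t/N)^2$ separates the normal
equations, and the limit law can be read off.
\end{enumerate}
The ALSE needs no further work, because it is exactly the LSE with unrestricted
amplitude. The outside tools are Hoeffding's inequality and the standard limit
theorems of probability. No number theory is used.

Several of the ideas are borrowed. Walker \cite{walker} and Hannan \cite{hannan}
proved consistency with a rate before normality in the sinusoidal model. The
bound in the first step is of Salem--Zygmund type \cite{sz}, and it is combined
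with the usual basic inequality of least squares. Lagged products are the
dechirping device of signal processing; see Peleg and Porat \cite{pp}. The
closest precedent we know for the second step is Lemma 6 of McKilliam, Quinn,
Clarkson, Moran and Vellambi \cite{mq}, which concerns a phase unwrapping
estimator of any polynomial degree. Their proof finds arithmetic progressions in
a dense set, takes finite differences at all dyadic lags and inducts on the
coefficients. Here two lags suffice.

Section \ref{one} states the main theorem. Section \ref{multi} turns to $p\ge2$,
where the extensions in \cite{mgkm} are not correct as stated, and gives
counterexamples and corrected results. Section \ref{concl} concludes. Appendix A
is the complete proof of the main theorem, and Appendix B contains the proofs
for Section \ref{multi}.

\section{One-Component Elementary Chirp Model}\label{one}

For a function $f$ on $\{1,\dots,N\}$, write
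\[
 \av f=\frac1N\sum_{t=1}^Nf(t),\qquad \|f\|^2=\av{|f|^2},
\]
and put $e_\beta(t)=e^{i\beta t^2}$. The model is $y=A^0e_{\beta^0}+\epsilon$.
We identify $(A,\beta)$ with the row vector $\bm\theta=(A_R,A_I,\beta)$, where
$A=A_R+iA_I$. Limits are taken as $N\to\infty$.

\begin{assumption}\label{noise}
The $\epsilon(t)$ are i.i.d., and $(\RE\epsilon(t),\IM\epsilon(t))$ has mean
zero and covariance matrix $\frac{\sigma^2}{2}I_2$.
\end{assumption}

This is weaker than Assumption 1 of \cite{mgkm}, which also asks for a fourth
moment and for independent real and imaginary parts.

\subsection{Least Squares Estimators}

Fix $0<M\le\infty$ and let $\bm\Theta_M=[-M,M]^2\times[0,2\pi]$, which means
$\mathbb R^2\times[0,2\pi]$ when $M=\infty$.

\begin{assumption}\label{par}
$A^0\ne0$, and $\bm\theta^0$ lies in the interior of $\bm\Theta_M$.
\end{assumption}

The LSE $\hat{\bm\theta}$ is any measurable minimizer of $\|y-Ae_\beta\|^2$ over
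$\bm\Theta_M$.

\begin{theorem}\label{t1}
Under Assumptions \ref{noise} and \ref{par}, $\hat A\to A^0$ and
$N^2(\hat\beta-\beta^0)\to0$ almost surely. In particular,
$\hat{\bm\theta}\xrightarrow{a.s.}\bm\theta^0$.
\end{theorem}
\noindent\textit{Proof.} Given in A.1.

\begin{theorem}\label{t2}
Let $\bm D=\diag(N^{-1/2},N^{-1/2},N^{-5/2})$. Under Assumptions \ref{noise}
and \ref{par},
\[
 (\hat{\bm\theta}-\bm\theta^0)\bm D^{-1}\xrightarrow{d}
 \mathcal N_3(0,\sigma^2\bm\Sigma^{-1}),
\]
where
\begin{equation}\label{cov}
 \bm\Sigma^{-1}=\frac12\begin{bmatrix}1&0&0\\0&1&0\\0&0&0\end{bmatrix}
 +\frac{1}{8|A^0|^2}
 \begin{bmatrix}
 5(A_I^0)^2&-5A_R^0A_I^0&15A_I^0\\
 -5A_R^0A_I^0&5(A_R^0)^2&-15A_R^0\\
 15A_I^0&-15A_R^0&45
 \end{bmatrix}.
\end{equation}
\end{theorem}
\noindent\textit{Proof.} Given in A.1.

\subsection{Approximate Least Squares Estimators}

Let $T(\beta)=\av{ye_{-\beta}}$. The ALSE $\tilde{\bm\theta}$ consists of a
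maximizer $\tilde\beta\in[0,2\pi]$ of the periodogram-type function
$I(\beta)=N|T(\beta)|^2$ and the amplitude $\tilde A=T(\tilde\beta)$. (By the
next theorem, excluding the endpoints makes no difference for large $N$.)

\begin{theorem}\label{t3}
Under Assumption \ref{noise}, if $A^0\ne0$ and $0<\beta^0<2\pi$, then
$\tilde{\bm\theta}\xrightarrow{a.s.}\bm\theta^0$.
\end{theorem}

\begin{theorem}\label{t4}
Under the same conditions,
$(\tilde{\bm\theta}-\bm\theta^0)\bm D^{-1}\xrightarrow{d}
\mathcal N_3(0,\sigma^2\bm\Sigma^{-1})$.
\end{theorem}
\noindent\textit{Proofs.} Given in A.2.

\section{Multiple-Component Elementary Chirp Model}\label{multi}

For model \eqref{model}, the conditions on the parameters in \cite{mgkm} amount
to the following.

\begin{assumption}\label{mpar}
Each $\bm\theta_k^0$ lies in the interior of $\bm\Theta_M$, the $\beta_k^0$ are
distinct, and $|A_1^0|>\dots>|A_p^0|>0$.
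\end{assumption}

These conditions do not identify the parameters. A square is $0$ or $1$ modulo
$4$, so for every integer $t$,
\[
 3e^{it^2}+2e^{i(1+\pi/2)t^2}=(4+i)e^{it^2}+(1-i)e^{i(1+\pi)t^2}.
\]
Both sides satisfy Assumption \ref{mpar} for $M\ge5$, and they differ in both
$\bm\theta_1^0$ and $\bm\theta_2^0$. No estimator of either component can be
consistent at both parameter values. Hence Theorems 5--9 and 11--14 of
\cite{mgkm} are false without a further hypothesis. We use the following one. It
holds for almost all choices of rates, including those simulated in \cite{mgkm}.

\begin{assumption}\label{irr}
$(\beta_j^0-\beta_k^0)/\pi$ is irrational whenever $j\ne k$.
\end{assumption}

\subsection{Least Squares Estimators}

Let $M<\infty$, as in \cite{mgkm}. The LSE minimizes
$\|y-\sum_{k=1}^pA_ke_{\beta_k}\|^2$ over $\bm\Theta_M^p$, and its components
are labelled so that $|\hat A_1|\ge\dots\ge|\hat A_p|$. Let $\bm\Sigma_k^{-1}$
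be \eqref{cov} with $A_k^0$ in place of $A^0$.

\begin{theorem}\label{t5}
Under Assumptions \ref{noise}, \ref{mpar} and \ref{irr}, almost surely
$\hat A_k\to A_k^0$ and $N^2(\hat\beta_k-\beta_k^0)\to0$ for each $k$.
\end{theorem}

\begin{theorem}\label{t6}
Under the same assumptions, the vectors
$(\hat{\bm\theta}_k-\bm\theta_k^0)\bm D^{-1}$, $k=1,\dots,p$, converge jointly
in distribution to independent $\mathcal N_3(0,\sigma^2\bm\Sigma_k^{-1})$
vectors.
\end{theorem}
\noindent\textit{Proofs.} Given in B.1.

\subsection{Sequential Estimators}

Start with $y_1=y$. At stage $k=1,2,\dots$, let $\breve{\bm\theta}_k$ minimize
$\|y_k-Ae_\beta\|^2$ over $\bm\Theta_M$, and set
$y_{k+1}=y_k-\breve A_ke_{\breve\beta_k}$. This defines the sequential LSEs if
$M<\infty$ and, by A.2, the sequential ALSEs if $M=\infty$. The next two
theorems cover both.

\begin{theorem}\label{t7}
Under Assumptions \ref{noise}, \ref{mpar} and \ref{irr}, almost surely
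$\breve A_k\to A_k^0$ and $N^2(\breve\beta_k-\beta_k^0)\to0$ for $k\le p$, and
$\breve A_k\to0$ for $k>p$.
\end{theorem}

This recovers Theorems 7--10 and 12--15 of \cite{mgkm} under Assumption
\ref{irr}. That assumption does not rescue the limit law asserted in Theorem 11
of \cite{mgkm}.

\begin{theorem}\label{t8}
Let $p=2$. Whenever Assumptions \ref{noise}, \ref{mpar} and \ref{irr} hold,
$(\breve{\bm\theta}_1-\bm\theta_1^0)\bm D^{-1}$ does not converge in
distribution to $\mathcal N_3(0,\sigma^2\bm\Sigma_1^{-1})$.
\end{theorem}
\noindent\textit{Proofs.} Given in B.2.

\section{Conclusion}\label{concl}

For one chirp, there is no need to know when a quadratic exponential sum is
small. It is enough to know when it is nearly as large as possible, and two
geometric sums settle that. The answer gives consistency together with the rate
needed to linearize the normal equations. Arithmetic enters only with a second
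component. There it affects identifiability, and it produces a bias in the
sequential estimators that does not vanish on the scale of the limit law.

\section*{Appendix A}
\subsection*{A.1\quad Proofs for the one-component LSE}

\begin{lemma}\label{l1}
Under Assumption \ref{noise},
$U_N:=\sup_\beta|\av{\epsilon e_{-\beta}}|\to0$ almost surely.
\end{lemma}

\begin{proof}
Suppose first that $|\epsilon(t)|\le K$. Then $\av{\epsilon e_{-\beta}}$ is
$2\pi$-periodic and $KN^2$-Lipschitz in $\beta$. So $U_N$ is within $\pi K/N$ of
the maximum over the $N^3$ points $2\pi j/N^3$. Hoeffding's inequality
\cite{hoeffding} says that the mean of $N$ independent centred variables in
$[-K,K]$ exceeds $\eta$ in modulus with probability at most
$2e^{-N\eta^2/(2K^2)}$. Applied to real and imaginary parts, it shows that the
maximum over the grid exceeds $2\eta$ with probability at most
$4N^3e^{-N\eta^2/(2K^2)}$. This is summable for each $\eta>0$, so $U_N\to0$
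almost surely by the Borel--Cantelli lemma.

In general, apply the bounded case to
$\epsilon'=\epsilon1_{\{|\epsilon|\le K\}}-E[\epsilon1_{\{|\epsilon|\le K\}}]$.
By the strong law of large numbers, almost surely
\[
 \limsup U_N\le\lim\av{|\epsilon-\epsilon'|}
 \le2E\bigl[|\epsilon|1_{\{|\epsilon|>K\}}\bigr].
\]
Let $K\to\infty$ through the integers.
\end{proof}

\begin{lemma}\label{l2}
Fix $A^0\ne0$ and $\beta^0\in(0,2\pi)$. Let $A\in\mathbb C$ and
$\beta\in[0,2\pi]$ depend on $N$. If $d=\|Ae_\beta-A^0e_{\beta^0}\|\to0$ along
some sequence of $N\to\infty$, then $N^2(\beta-\beta^0)\to0$ and $A\to A^0$
along that sequence.
\end{lemma}

\begin{proof}
Let $G_n(\omega)=n^{-1}\sum_{t=1}^ne^{i\omega t}$. For $n\to\infty$ and varying
$\omega\in[-\pi,\pi]$,
\begin{equation}\label{geo}
 |G_n(\omega)|\to1\quad\Longrightarrow\quad n\omega\to0 .
\end{equation}
Indeed, $|G_n(\omega)|=|\sin(n\omega/2)/(n\sin(\omega/2))|\le\pi/(n|\omega|)$
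for $\omega\neq0$, so $n\omega$ is bounded. Along a subsequence with
$n\omega\to2b\ne0$, the limit of $|G_n(\omega)|$ would be $|\sin b|/|b|<1$.

Choose $\delta\in[-\pi,\pi]$ congruent to $\beta-\beta^0$ modulo $2\pi$. Since
$|A|\to|A^0|$, the constant $c=A^0/A$ satisfies $\|e_\delta-c\|=d/|A|\to0$. For
a lag $1\le h\le N/2$, put $n=N-h$ and average the inequality
\[
 |e_\delta(t+h)\overline{e_\delta(t)}-1|\le|e_\delta(t+h)-c|+|e_\delta(t)-c|
\]
over $1\le t\le n$. This gives
\begin{equation}\label{lag}
 |e^{i\delta h^2}G_n(2h\delta)-1|\le4\|e_\delta-c\|\to0 .
\end{equation}

\emph{Take $h=1$}, and let $\omega\in[-\pi,\pi]$ be congruent to $2\delta$. By
\eqref{geo}, $N\omega\to0$. Then $G_n(2\delta)\to1$, so \eqref{lag} gives
$e^{i\delta}\to1$, that is, $\delta\to0$. Hence $\omega=2\delta$ for large $N$,
and $N\delta\to0$.

\emph{Take $h=\lfloor N/2\rfloor$.} Now $2h\delta\to0$, so \eqref{geo} applies
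to $\omega=2h\delta$ itself. It gives $N^2\delta\to0$.

Since $\beta^0\in(0,2\pi)$, we have $\delta=\beta-\beta^0$ for large $N$.
Finally, $|A-A^0|\le d+|A^0|\,\|e_\delta-1\|\le d+|A^0|N^2|\delta|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $f=\hat Ae_{\hat\beta}-A^0e_{\beta^0}$. Minimality gives
$\|\epsilon-f\|^2\le\|\epsilon\|^2$, and therefore
\begin{equation}\label{basic}
 \|f\|^2\le2\RE\av{\epsilon\bar f}\le2U_N(|\hat A|+|A^0|)
 \le2U_N(\|f\|+2|A^0|).
\end{equation}
By Lemma \ref{l1}, $\|f\|\to0$ almost surely. Apply Lemma \ref{l2}.
\end{proof}

Put $x(t)=(t/N)^2$ and $\xi=x-\av x$. Then $|x|,|\xi|\le1$ and $\av\xi=0$, and
Riemann sums give
\[
 \av x\to\tfrac13,\qquad \av{\xi x}=\av{\xi^2}\to\tfrac15-\tfrac19=\tfrac4{45}.
\]

\begin{lemma}\label{l3}
Let $Y=A^0e_{\beta^0}(1+\zeta)$, where $A^0\neq0$, $\av{|\zeta|}=O_p(1)$ and
$\av{x^l\zeta}=o_p(1)$ for $l=0,1,2$. Suppose that, with probability tending to
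one, $(A,\beta)$ is a stationary point of $\|Y-Ae_\beta\|^2$. Put $B=A/A^0$ and
$u=N^2(\beta-\beta^0)$. If $B\to1$ and $u\to0$ in probability, then
\begin{equation}\label{lin}
 u=\bigl(\tfrac{45}4+o_p(1)\bigr)\IM\bigl(\bar B\av{\xi\zeta}\bigr),\qquad
 B-1=\av\zeta-iu\bigl(\tfrac13+o_p(1)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
With $w=(1+\zeta)e^{-iux}$, the criterion is $|A^0|^2\|w-B\|^2$.
Differentiating in $B$ and $u$ gives $B=\av w$ and $\IM(\bar B\av{xw})=0$. Since
$\bar B\av w$ is then real, we may centre $x$:
\[
 B=\av w,\qquad \IM\bigl(\bar B\av{\xi w}\bigr)=0 .
\]
The bound $|e^{-iux}-1+iux|\le u^2$ and the hypotheses give
\[
 \av w=1+\av\zeta-iu\bigl(\tfrac13+o_p(1)\bigr),\qquad
 \av{\xi w}=\av{\xi\zeta}-iu\bigl(\tfrac4{45}+o_p(1)\bigr).
\]
Substitution yields \eqref{lin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Take $\zeta=\epsilon e_{-\beta^0}/A^0$. Viewed in $\mathbb R^2$, the $\zeta(t)$
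are independent and centred. A rotation preserves a scalar covariance matrix, so
each has covariance $\tau^2I_2$, where $\tau^2=\sigma^2/(2|A^0|^2)$. Thus
$\av{|\zeta|}=O_p(1)$ and $\av{x^l\zeta}=O_p(N^{-1/2})$. By Theorem \ref{t1},
almost surely $B\to1$, $u\to0$ and the LSE is eventually an interior point. So
Lemma \ref{l3} applies.

The Lindeberg central limit theorem gives
\[
 \sqrt N\bigl(\av\zeta,\av{\xi\zeta}\bigr)\xrightarrow{d}(Z,W),
\]
where $Z$ and $W$ are centred normal with covariances $\tau^2I_2$ and
$\frac4{45}\tau^2I_2$. They are independent because $\av\xi=0$. Lindeberg's
condition holds because the $t$-th summand has norm at most
$C|\epsilon(t)|/\sqrt N$, and the $\epsilon(t)$ are identically distributed and
square integrable.

Set $V=\frac{45}4\IM W$, which has variance $45\sigma^2/(8|A^0|^2)$. By
\eqref{lin} and Slutsky's theorem,
\[
 \bigl(N^{1/2}(\hat A-A^0),\,N^{5/2}(\hat\beta-\beta^0)\bigr)
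 \xrightarrow{d}(A^0Z,\,0)+V\,(-iA^0/3,\,1).
\]
In real coordinates, the first term has covariance
$\frac{\sigma^2}2\diag(1,1,0)$. The second is $V\,(A_I^0/3,\,-A_R^0/3,\,1)$ and
is independent of the first. Their covariances are $\sigma^2$ times the two
terms of \eqref{cov}.
\end{proof}

\subsection*{A.2\quad Proofs for the one-component ALSE}

\begin{proof}[Proof of Theorems \ref{t3} and \ref{t4}]
Since $\|e_\beta\|=1$,
\[
 \|y-Ae_\beta\|^2=\|y\|^2-|T(\beta)|^2+|A-T(\beta)|^2 .
\]
So the ALSEs are exactly the LSEs for $M=\infty$, and Theorems \ref{t1} and
\ref{t2} include that case.
\end{proof}

\section*{Appendix B}

Write $m_k=A_k^0e_{\beta_k^0}$ for the true components, and $\hat m_k$ and
$\breve m_k$ for the fitted ones.

\subsection*{B.1\quad Proofs for the multiple-component LSE}

We need a form of Weyl's theorem \cite{weyl}. The proof is van der Corput's
differencing argument.

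\begin{lemma}\label{l4}
If $\gamma_N\to\gamma\notin\pi\mathbb Q$, then $\av{x^le_{\gamma_N}}\to0$ for
every integer $l\ge0$.
\end{lemma}

\begin{proof}
Fix $H\ge2$ and let $F(t)=H^{-1}\sum_{h=1}^He_{\gamma_N}(t+h)$. Since $x^l$ is
monotone with values in $[0,1]$, shifting the summation index gives
$|\av{x^le_{\gamma_N}}-\av{x^lF}|\le3H/N$. The cross terms in $\|F\|^2$ are
geometric sums, so
\[
 |\av{x^lF}|^2\le\|F\|^2\le\frac1H+\max_{1\le h<H}\frac1{N|\sin(h\gamma_N)|}
 \longrightarrow\frac1H .
\]
Let $H\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Fix an outcome with $U_N\to0$. The amplitudes are bounded, so the argument for
\eqref{basic} gives $\|\sum_k\hat m_k-\sum_km_k\|\to0$. From any subsequence,
extract a further one on which every $\hat\beta_k$ converges. Group the $2p$
terms $\hat m_k$ and $-m_k$ by the class of their limiting rate modulo
$\pi\mathbb Q$. By Lemma \ref{l4}, different groups are asymptotically
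orthogonal. Hence the sum of each group tends to zero in norm.

By Assumption \ref{irr}, the true terms lie in $p$ different groups. None is
alone in its group, since $\|m_k\|=|A_k^0|>0$. As there are only $p$ fitted
terms, each group consists of one true and one fitted term. Apply Lemma \ref{l2}
to each pair. The ordering of the amplitudes forces $\hat m_k$ to be paired with
$m_k$. Since the first subsequence was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}]
Put $B_k=\hat A_k/A_k^0$, $u_k=N^2(\hat\beta_k-\beta_k^0)$ and
$\Delta=\sum_k(|B_k-1|+|u_k|)$. By Theorem \ref{t5}, $\Delta\to0$ almost surely.
So $(\hat A_k,\hat\beta_k)$ is eventually a stationary point for the data
$y-\sum_{j\ne k}\hat m_j=m_k(1+\zeta_k)$, where
\[
 \zeta_k=\frac{\epsilon}{m_k}-\sum_{j\ne k}\frac{m_j}{m_k}(B_je^{iu_jx}-1).
\]
Here $B_je^{iu_jx}-1=(B_j-1)+iu_jx+O(\Delta^2)$ uniformly in $t$. Lemma \ref{l4}
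therefore gives
\begin{equation}\label{cross}
 \av{x^l\zeta_k}=\av{x^l\epsilon/m_k}+o_p(1)\Delta,\qquad l=0,1,2 .
\end{equation}
Thus Lemma \ref{l3} applies for each $k$. It yields
$\Delta\le O_p(N^{-1/2})+o_p(1)\Delta$, so $\Delta=O_p(N^{-1/2})$. The last term
in \eqref{cross} is then $o_p(N^{-1/2})$, and each component has the same
first-order expansion as in Theorem \ref{t2}.

Apply the Lindeberg theorem jointly to $X_{kl}=\sqrt N\av{x^l\epsilon/m_k}$ for
$k\le p$ and $l=0,1$. We have $E[X_{jl}X_{kl'}]=0$ because
$E[\epsilon(t)^2]=0$. For $j\ne k$, Lemma \ref{l4} gives
$E[X_{jl}\overline{X_{kl'}}]=\sigma^2\av{x^{l+l'}/(m_j\overline{m_k})}\to0$. So
the limits for different components are independent.
\end{proof}

\subsection*{B.2\quad Proofs for the sequential estimators}

\begin{proof}[Proof of Theorem \ref{t7}]
Fix an outcome with $U_N\to0$, and set $m_k=0$ for $k>p$. By Lemma \ref{l2}, it
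suffices to show that $\|\breve m_k-m_k\|\to0$ for each $k$. Suppose this holds
at all stages before $k$. Then, uniformly in $\beta$,
\begin{equation}\label{Tk}
 T_k(\beta):=\av{y_ke_{-\beta}}=\sum_{j=k}^p\av{m_je_{-\beta}}+o(1).
\end{equation}
Stage $k$ maximizes $2\RE(\bar AT_k(\beta))-|A|^2$; call the maximum $J$.
Comparison with $A=0$ gives $|\breve A_k|\le2\sup_\beta|T_k(\beta)|$. So
$\breve A_k$ is bounded, and it tends to zero if $k>p$.

Let $k\le p$. Comparison with $\bm\theta_k^0$, using Lemma \ref{l4}, gives
$J\ge|A_k^0|^2+o(1)$. Take any subsequence on which $\breve\beta_k$ converges.
By Assumption \ref{irr} and Lemma \ref{l4}, there is $j\in\{k,\dots,p\}$ such
that all terms of \eqref{Tk} other than the $j$-th tend to zero at
$\beta=\breve\beta_k$. Hence
\[
 J=|A_j^0|^2-\|\breve m_k-m_j\|^2+o(1).
\]
The strict ordering of the amplitudes forces $j=k$ and
$\|\breve m_k-m_k\|\to0$. By compactness of $[0,2\pi]$, this holds along the
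whole sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t8}]
Let $\gamma=\beta_2^0-\beta_1^0$ and $S_n=\sum_{t=1}^ne^{i\gamma t^2}$. By
Theorem \ref{t7} and Lemma \ref{l4}, Lemma \ref{l3} applies to
$\breve{\bm\theta}_1$ with $\zeta=(\epsilon+m_2)/m_1$. Suppose that the stated
convergence holds. Then $\sqrt Nu=O_p(1)$, and \eqref{lin} gives
\[
 \sqrt N\Bigl(B-1+\frac{iu}3\Bigr)
 =\sqrt N\av{\epsilon/m_1}+\frac{A_2^0}{A_1^0}\frac{S_N}{\sqrt N}+o_p(1).
\]
The left side and the first term on the right both have centred normal limits.
The second term on the right is deterministic. It is bounded by tightness, and
comparing the means of the limit laws shows that its only limit point is zero.
Thus $S_N=o(\sqrt N)$.

Hardy and Littlewood \cite{hl} showed that this is impossible when $\gamma/\pi$
is irrational; we include a proof. Consecutive continued fraction convergents of
$\gamma/(2\pi)$ have coprime denominators. So there are reduced fractions $a/q$,
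with $q$ odd and arbitrarily large, such that $|\gamma/(2\pi)-a/q|\le q^{-2}$.
The Gauss sum $g=\sum_{t=1}^qe^{2\pi iat^2/q}$ satisfies
\[
 |g|^2=\sum_{h=0}^{q-1}e^{2\pi iah^2/q}\sum_{t=1}^qe^{4\pi iaht/q}=q .
\]
The factor $e^{i(2\pi a/q-\gamma)t^2}$ has total variation at most $2\pi$ on
$[1,q]$. Summation by parts therefore gives
$\sqrt q=|g|\le(1+2\pi)\max_{n\le q}|S_n|=o(\sqrt q)$, a contradiction.
\end{proof}

\end{document}
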